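# Learning Sparse-Plus-Low-Rank Gaussian Models without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional covariance models often combine a few hidden factors with sparse local dependencies. Approximate factor models and latent-variable Gaussian graphical models both have this form; however, efficient estimators for them rely on incoherence or pervasiveness conditions that make the two parts separately identifiable. We show that these conditions are not needed to learn the distribution. Consider $p$ variables, $r$ arbitrary hidden factors, and a well-conditioned sparse part with an unknown pattern of $d$ entries per row. We give a polynomial-time estimator that reaches total variation distance $\varepsilon$ from
$$O\big((pr+pd\log p+r^2d^2\log^3(p/\varepsilon))/\varepsilon^2\big)$$
samples, improving over the $p^2/\varepsilon^2$ samples needed by the sample covariance. For $2\le d\le p^{0.99}$, the first two terms match an information-theoretic lower bound, so the estimator is optimal up to constants whenever $rd\min\{r,d\}\le p/\log^3(p/\varepsilon)$. We also show that some third term is necessary. If learning parity with noise is subexponentially hard, no efficient estimator attains the minimax rate for all $r$ and $d$, even up to polylogarithmic factors.

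## 1 Introduction

Estimating a covariance matrix is a basic step in prediction, sampling and likelihood evaluation. With $p$ variables and no structure, learning a Gaussian to total variation distance $\varepsilon$ takes order $p^2/\varepsilon^2$ samples. A standard remedy is to assume that the dependencies become sparse once $r$ hidden factors are accounted for. A sparse conditional covariance gives the *approximate factor model* [7, 14], and a sparse conditional precision matrix gives the *latent-variable graphical model* [8]. With $d$ nonzero entries per row, either model has only $O(p(r+d))$ parameters.

Efficient estimators exploit this structure by separating the sparse part from the low-rank part. Their guarantees therefore require the factors to be spread over the variables. This requirement fails when a factor loads mainly on a few variables or has heavy-tailed loadings. Yet the distribution depends only on the *sum* of the two parts, and the sum is always identifiable. To our knowledge, it has been open whether the sum can be learned efficiently, at the rate suggested by the parameter count, with no condition on the factors.

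We propose an estimator that does so for a wide range of $r$ and $d$. The factors may have any strength and any loadings, the variables may have arbitrary scales, and the model need only hold approximately. The estimator uses only matrix factorizations and sorting.

The key is to confine the failure of identifiability to a small block. We first estimate the matrix outside about $rd$ unknown columns. Giving up on those columns would cost $prd$ parameters, which is too many. We therefore repeat the procedure on the rows and merge the two estimates. What remains is one block with about $r^2d^2$ entries, a cost that grows only logarithmically with $p$.

We further study the limits of the problem. An information-theoretic lower bound shows that the rate is optimal when this block is not the dominant cost. For larger $r$ and $d$, we exhibit a statistical–computational gap under a cryptographic assumption. We do not determine the exact size of the gap, but we relate the term $r^2d^2$ to a long-standing barrier in matrix rigidity.

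## 2 Background

**Related Work.** Robust PCA recovers a low-rank matrix and a sparse matrix from their sum under incoherence or transversality conditions [6, 9, 16, 22, 26]. Chandrasekaran et al. [8] applied this decomposition to latent-variable graphical models. Discussing their work, Wainwright [24] asked for polynomial-time methods under milder incoherence conditions, and raised the case where the model holds only approximately. His focus was graph selection, which needs some identifiability condition. We study the corresponding questions for estimating the distribution.

The closest estimation results are the following. Meng et al. [20] obtain squared Frobenius error of order $(pr+pd\log p)/n$ under restricted eigenvalue and incoherence conditions on the Fisher information. Agarwal et al. [1] replace incoherence by a bound on the entries of the low-rank part $L$. Their error has an additional term of order $pd\|L\|_\infty^2$, which does not decrease with $n$. Fan et al. [14] assume pervasive factors, whose eigenvalues grow linearly in $p$. In contrast, we assume only a bound on the rank. The Appendix discusses the origins of our techniques.

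**Problem Setup.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and largest-entry norms. The $k$th singular value is $\sigma_k$, taken to be zero beyond the dimensions of the matrix. A matrix is *$d$-sparse* if every row and every column has at most $d$ nonzero entries. The letters $c,C$ denote positive absolute constants. Throughout, $p\ge2$ and $1\le r,d\le p$.

**Definition 1.** For $s\in\{+1,-1\}$, the class $\mathcal M_s(r,d,\kappa)$ consists of the matrices
$$\Sigma=A+UU^T,\qquad U\in\mathbb R^{p\times r},$$
such that $A^s$ is $d$-sparse and $I\preceq DAD\preceq\kappa I$ for some positive diagonal matrix $D$.

The case $s=+1$ is the approximate factor model. The case $s=-1$ is the latent-variable graphical model: by block inversion, $A^{-1}$ is the observed block of the joint precision matrix. The matrices $U$ and $D$ and the sparsity pattern are unknown. The condition number of $\Sigma$ is unrestricted.

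**Example 1.** Suppose that the exposure of the $i$th largest firm to a hidden shock is proportional to $1/i$. This factor affects every firm, so it is not sparse. A constant fraction of its energy lies on one coordinate, so it is not incoherent either. Definition 1 allows it at any strength.

We observe $n$ independent samples from $N(0,\Sigma)$ and measure error by
$$\Delta(\hat\Sigma,\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|_F .$$
This loss is invariant under a common change of basis. When it is at most $1/2$, inverting both arguments changes it by at most a factor of two. The total variation distance between the two Gaussians lies between $\frac1{100}\min\{1,\Delta\}$ and $\frac32\min\{1,\Delta\}$ [11].

## 3 Learning in the Non-Identifiable Regime

Our goal is to estimate a sparse-plus-low-rank matrix whose two parts need not be identifiable. Section 3.1 reduces both models to a matrix denoising problem. Section 3.2 explains where robust PCA uses incoherence, and Section 3.3 describes our algorithm.

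### 3.1 Estimation Objective

In the denoising problem, we are given $Y\in\mathbb R^{p\times p}$ and must estimate $X$, where
$$
\begin{gathered}
Y=X+N,\qquad X=L+S+R,\qquad \operatorname{rank}L\le r,\qquad S\text{ is }d\text{-sparse},\\
\|N\|\le\lambda,\qquad \|N\|_\infty\le\nu,\qquad \|R\|_F\le\rho,\qquad \|S\|_F\le B .
\end{gathered}\tag{1}
$$
Here $N$ is sampling noise and $R$ is model error. For $\lambda,\nu,B>0$, we set
$$\eta^2=r\lambda^2+pd\nu^2+\rho^2,\qquad T=\max\{1,\lceil\log_2(B/\eta)\rceil\},\qquad h=\min\{p,10^6rdT\}.$$

After the variables are rescaled, $\Sigma$ has only $O(r)$ extreme eigenvalues. Normalizing them is a low-rank change, so it preserves the structure.

**Lemma 1.** *Suppose that $\Delta(\Sigma,\Sigma_0)\le\rho_0\le1/4$ for some $\Sigma_0\in\mathcal M_s(r,d,\kappa)$, and that $n\ge Cp$. From the samples, we can compute in polynomial time an invertible matrix $P$ and a matrix $Y$ with the following properties, with probability at least $1-p^{-2}$. The matrix $X=(P\Sigma P^T)^s$ has spectrum in $[1/(16\kappa),16\kappa]$, and (1) holds with rank $15r$, sparsity $d$, and*
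$$\lambda=C\kappa\sqrt{p/n},\qquad \nu=C\kappa\sqrt{(\log p)/n},\qquad \rho=32\kappa\rho_0,\qquad B=4\kappa\sqrt p .$$

### 3.2 Robust PCA

Alternating methods for robust PCA [22, 26] fit a low-rank matrix and then assign the largest residuals to the sparse part. Incoherence ensures that the error of the low-rank fit is spread out, so that little of it passes into the sparse estimate.

Without incoherence, this error is still spread out on most columns. It has rank $O(r)$, so only $O(rd)$ columns can have leverage above $c/d$. We call these columns *bad*. They depend on the unknown $L$, so the algorithm cannot compute them. They can also damage later iterations in two ways: they can use up the rank of the low-rank fit, or they can crowd out the true sparse entries of a row.

### 3.3 Adapting Robust PCA to Arbitrary Factors

Both kinds of damage are visible in the data. Each produces nonnegative weights on the columns, and at least half of the total weight lies on bad columns.

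We keep a set $K$ of active columns and a charge $c_j\in[0,1]$ for every column. Given weights $(w_j)_{j\in K}$, not all zero, the operation $\mathrm{Charge}(w)$ adds $\gamma w_j$ to each active $c_j$. Here $\gamma>0$ is the smallest value that makes some active charge equal to $1$. Columns with charge $1$ then leave $K$ permanently. We write $M_K$ for the restriction of a matrix $M$ to the columns in $K$.

> **Algorithm 1: Column Sweep**
>
> **Input:** $Y$ and the parameters in (1). Start with $K=[p]$, all charges zero, and $S_0=0$.
>
> For $t=0,\dots,T-1$, with $\delta_t=2^{T+4-t}\eta$:
>
> 1. Let $Z=(Y-S_t)_K$. While $\sigma_{6r}(Z)>4\delta_t/\sqrt r$, let the columns of $V$ be the top $6r$ right singular vectors of $Z$, call $\mathrm{Charge}$ with $w_j=(VV^T)_{jj}$, and recompute $Z$.
> 2. Let $L_t$ be the rank-$6r$ truncated SVD of $Z$, padded with zero columns. Set $W=Y-L_t$.
> 3. For each row $i$, let $J_i$ be the $4d$ active columns with the largest $|W_{ij}|$, and let $\tau_i$ be the smallest of these magnitudes. If $|K|<4d$, take $J_i=K$ and $\tau_i=0$. While $d\sum_i\tau_i^2>\delta_t^2/25$, call $\mathrm{Charge}$ with $w_j=\sum_{i:\,j\in J_i}\tau_i^2$, and recompute $J_i$ and $\tau_i$, keeping $W$ fixed.
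> 4. Set $(S_{t+1})_{ij}=W_{ij}$ for $j\in J_i$, and zero otherwise.
>
> **Return:** $L_{T-1}+S_T$.

Some bad columns may remain active, so we do not know where this output is inaccurate. A second sweep, over the rows, supplies the missing information.

> **Algorithm 2: Merging Two Sweeps**
>
> 1. Let $X^{\rm c}$ be the output of Algorithm 1 on $Y$. Let $X^{\rm r}$ be the transpose of its output on $Y^T$.
> 2. Clip entry $(i,j)$ of both matrices to $[Y_{ij}-\nu,\,Y_{ij}+\nu]$.
> 3. Let $J$ index the $h$ columns of $X^{\rm c}-X^{\rm r}$ with the largest Euclidean norms.
>
> **Return:** the matrix $\hat X$ that equals $X^{\rm r}$ on the columns in $J$ and $X^{\rm c}$ elsewhere.

**Implementation.** Every call to $\mathrm{Charge}$ removes a column, so a sweep computes at most $p+T$ singular value decompositions. We count operations in real arithmetic, with the SVD as a primitive. To estimate $\Sigma$, we apply Lemma 1, run Algorithm 2, symmetrize $\hat X$, and return $\hat\Sigma=P^{-1}\hat X^sP^{-T}$. The parameters $s,r,d,\kappa,\varepsilon$ are inputs. The output need not belong to $\mathcal M_s$, and we have not optimized the constants.

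## 4 Analysis

We bound the denoising error in Section 4.1 and derive the sample complexity in Section 4.2. All proofs are in the Appendix.

### 4.1 Controlling the Denoising Error

Each round of Algorithm 1 halves the error bound on the good columns and creates $O(rd)$ new bad ones. A bad column absorbs at most one unit of charge, which limits how many good columns can be removed.

**Lemma 2.** *Under (1), there is a set $H$ of at most $h$ columns such that the output $\tilde X$ of Algorithm 1 satisfies $\|(\tilde X-X)_{[p]\setminus H}\|_F\le416\eta$.*

**Theorem 1 (Matrix Denoising).** *Under (1), the output of Algorithm 2 satisfies*
$$\|\hat X-X\|_F^2\le C\big(r\lambda^2+pd\nu^2+\rho^2+r^2d^2T^2\nu^2\big).$$

The theorem is deterministic and places no condition on the size or singular vectors of $L$. For independent $N(0,\sigma^2)$ noise and $\rho=0$, the bound is $C\sigma^2(pr+pd\log p+r^2d^2T^2\log p)$ with high probability. Unlike the term $pd\|L\|_\infty^2$ in [1], every term tends to zero with $\sigma$.

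### 4.2 Main Result

**Theorem 2 (Sample Complexity).** *Let $s\in\{+1,-1\}$ and $0<\varepsilon\le1/2$. Suppose that $\Delta(\Sigma,\Sigma_0)\le c\varepsilon/\kappa^2$ for some $\Sigma_0\in\mathcal M_s(r,d,\kappa)$. If*
$$n\ge\frac{C\kappa^4}{\varepsilon^2}\Big(pr+pd\log p+r^2d^2\log p\,\log^2\frac{\kappa p}{\varepsilon}\Big),$$
*then our estimator runs in polynomial time and, with probability at least $1-p^{-2}$, returns a positive definite $\hat\Sigma$ with $\Delta(\hat\Sigma,\Sigma)\le\varepsilon$.*

The first two terms dominate whenever
$$rd\min\{r,d\}\le p/\log^3(\kappa p/\varepsilon).\tag{2}$$
Up to logarithmic factors, this covers all $r,d\le p^{1/3}$. If either parameter is constant, the other may be nearly linear in $p$. Table 1 compares the guarantees.

| Method | Condition on the factors | Efficient | Rate for $\varepsilon^2n$ |
|---|---|---|---|
| Sample covariance | none | yes | $p^2$ |
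| Meng et al. [20] | Fisher incoherence | yes | $pr+pd\log p$ |
| Agarwal et al. [1] | $\lVert L\rVert_\infty\lesssim\varepsilon/\sqrt{pd}$ | yes | $pr+pd\log p$ |
| Minimum distance (Theorem 3) | none | no | $p(r+d)\log p$ |
| Theorem 2, under (2) | none | yes | $pr+pd\log p$ |

*Table 1: Conditions and rates for constant $\kappa$. The second and third rows are read from Frobenius-norm bounds, taking $\Sigma$ itself to be well conditioned.*

## 5 Information-Theoretic Lower Bound

We next ask how many samples are needed when computation is unrestricted. An estimator *learns* a class to accuracy $\varepsilon$ if $\Delta(\hat\Sigma,\Sigma)\le\varepsilon$ with probability at least $2/3$ for every $\Sigma$ in the class. The following bounds come from standard packing and VC arguments.

**Theorem 3.** *Let $p\ge C$, $r\le p/2$, $2\le d\le p/100$, $\kappa\ge2$ and $\varepsilon\le c$. For either sign $s$, learning $\mathcal M_s(r,d,\kappa)$ to accuracy $\varepsilon$ requires*
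$$n\ge c\big(pr+pd\log(p/d)\big)/\varepsilon^2 .$$
*With unrestricted computation, $Cp(r+d)\log p/\varepsilon^2$ samples suffice.*

Thus, for constant $\kappa\ge2$ and $2\le d\le p^{0.99}$, Theorem 2 is optimal up to a constant factor throughout the regime (2).

## 6 Computational Lower Bounds

Outside the regime (2), our estimator can need more samples than exhaustive search. We show that some such loss is unavoidable under the following assumption on learning parity with noise.

**Assumption 1 (Subexponential LPN).** There is a constant $\beta\in(1/2,1)$ with the following property. Let $y\in\{0,1\}^m$ be a uniform secret. For large $m$, no randomized algorithm running in time $2^{m^\beta}$ distinguishes samples $(x,\langle x,y\rangle+e\bmod2)$ from uniform samples with advantage $2^{-m^\beta}$. Here $x$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$.

For comparison, the algorithm of Blum et al. [4] takes time $2^{O(m/\log m)}$.

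**Theorem 4.** *Under Assumption 1, there are a constant $b>0$ and a sequence of parameters with $p\to\infty$,*
$$r=p^{o(1)},\qquad d\le p\,e^{-(\log p)^b},\qquad \varepsilon=p^{-\Theta(1)},$$
*such that, for either sign $s$, no polynomial-time estimator learns $\mathcal M_s(r,d,2)$ to accuracy $\varepsilon$ from $p^2/(\varepsilon^2\log^3p)$ samples.*

By Theorem 3, this sample size exceeds the minimax one by more than any power of $\log p$. The proof uses the discovery of Alman and Williams [2] that parity matrices are sums of a sparse and a low-rank real matrix. An estimator for our models would therefore remove the noise from parities.

Theorem 4 does not show that $r^2d^2$ is the exact additional cost. For the denoising problem, we have the following evidence for this particular form.

**Proposition 1.** *Let $q\le p$. Suppose that a polynomial-time algorithm, given $X$ plus independent standard Gaussian noise, achieves $\|\hat X-X\|_F^2\le q^2/10$ with probability at least $2/3$ for every $X=L+S$ as in (1). Then there is a randomized $\mathrm{poly}(p)$-time test on $q\times q$ sign matrices with two properties. It accepts a uniformly random matrix with probability $1-o(1)$ as $q\to\infty$. It rejects every matrix of the form $L+S$ as in (1) with probability at least $2/3$.*

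Such a test distinguishes random matrices from all non-rigid ones, in a row-and-column version of Valiant's definition [23]. Replacing $r^2d^2$ by $(rd)^{2-\zeta}$ in Theorem 1, for a fixed $\zeta\in(0,1)$, would give a test for $r=d=q^{1/2+\zeta/8}$ and any polynomial $B$. The classical rigidity arguments stop at $rd=O(q\log q)$ [15], and we know of no efficient test that goes polynomially further. This is a barrier to improvement and not a hardness proof.

## 7 Conclusion

Incoherence serves to separate sparse dependencies from hidden factors, but the distribution can be learned without it. We gave a polynomial-time estimator for approximate factor models and latent-variable graphical models with arbitrary factors. It attains the minimax sample complexity in the regime (2), for constant $\kappa$ and $2\le d\le p^{0.99}$. Under subexponential LPN, no efficient estimator attains it in every regime. The exact efficient rate beyond (2) and the optimal dependence on $\kappa$ remain open.

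## A Glossary & Extended Related Work

| Symbol | Meaning |
|---|---|
| $p,n$ | Number of variables and of samples |
| $r,d,\kappa$ | Rank, row sparsity, and condition number of the rescaled sparse part |
| $s$ | $+1$ for factor models, $-1$ for graphical models |
| $\lambda,\nu,\rho,B$ | Bounds on $\lVert N\rVert$, $\lVert N\rVert_\infty$, $\lVert R\rVert_F$, $\lVert S\rVert_F$ |
| $\eta,T,h$ | Target error, number of rounds, bound on the exceptional columns |
| $K,H_t$ | Active columns and bad columns |
| $\mathcal D(M)$ | The symmetric matrix $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ |

**Extended Related Work.** Alternating low-rank and sparse fits at decreasing scales follows Netrapalli et al. [22], and selecting entries by sorting follows Yi et al. [26]. Our charging rule combines the filtering principle of robust statistics [13] with the pricing argument of Bar-Yehuda and Even [3]. In sparse regression, Kelner et al. isolate a small set of coordinates responsible for sparse near-dependencies [17] and rescale covariates in latent factor models [18]. The upper bound in Theorem 3 uses the minimum distance method [10], which [12] applied to fully observed graphical models. The conversion of bits to Gaussians in Theorem 4 follows [19, 5].

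## B Proofs

### Proof of Lemma 1

Split the samples into two groups of size $k=\lfloor n/2\rfloor$, with sample second-moment matrices $\tilde\Sigma$ and $\bar\Sigma$. Since $n\ge Cp$, we have $\frac34\Sigma\preceq\tilde\Sigma\preceq\frac54\Sigma$ with probability at least $1-p^{-2}/2$. On this event, also $\frac12\Sigma_0\preceq\tilde\Sigma\preceq2\Sigma_0$.

**Rescaling.** Let $\Lambda$ be the positive diagonal matrix with $\Lambda_{ii}^2=(\tilde\Sigma^{-1})_{ii}$. Rescaling the variables does not change $\Lambda\Sigma_0\Lambda$. For the analysis, we may therefore assume $\Sigma_0=A+UU^T$ with $I\preceq A\preceq\kappa I$.

Let $\Pi$ project onto the columns of $U$. From $I\preceq\Sigma_0\preceq\kappa I+UU^T$, we get
$$(I-\Pi)/\kappa\preceq\Sigma_0^{-1}\preceq I .$$
At most $2r$ indices have $\Pi_{ii}>1/2$. All other indices satisfy $\Lambda_{ii}^2\in[1/(4\kappa),2]$. Let $\Lambda_0$ be $\Lambda$ with the exceptional entries replaced by $1$, and put
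$$S=(\Lambda_0A\Lambda_0)^s,\qquad M_0=(\Lambda\Sigma_0\Lambda)^s,\qquad \tilde M=(\Lambda\tilde\Sigma\Lambda)^s .$$
Then $S$ is $d$-sparse with spectrum in $[1/(4\kappa),4\kappa]$, so $\|S\|_F\le B$. The matrix $\Lambda\Sigma_0\Lambda-\Lambda_0A\Lambda_0$ has rank at most $r+4r$. Inverting two matrices preserves the rank of their difference, so $\operatorname{rank}(M_0-S)\le5r$.

**Removing extreme eigenvalues.** By Weyl's inequalities, $M_0$ has at most $5r$ eigenvalues outside $[1/(4\kappa),4\kappa]$. Hence $\tilde M$ has at most $5r$ eigenvalues outside $\mathcal I=[1/(8\kappa),8\kappa]$.

Let $\Gamma=f(\tilde M)$, where $f(x)=1$ on $\mathcal I$ and $f(x)=x^{-1/2}$ elsewhere. Then $\operatorname{rank}(\Gamma-I)\le5r$, and $\Gamma\tilde M\Gamma$ has spectrum in $\mathcal I$. Set $P=\Gamma^s\Lambda$. The matrices
$$X=(P\Sigma P^T)^s=\Gamma(\Lambda\Sigma\Lambda)^s\Gamma,\qquad X_0=\Gamma M_0\Gamma$$
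both have spectrum in $[1/(16\kappa),16\kappa]$. The matrix $L=X_0-S$ has rank at most $15r$. The remainder $R=X-X_0$ satisfies $\|R\|_F\le16\kappa\,\Delta(X,X_0)\le32\kappa\rho_0$.

**Noise.** Condition on the first group. Set $Y=P\bar\Sigma P^T$ if $s=+1$, and $Y=\frac{k-p+1}{k}(P\bar\Sigma P^T)^{-1}$ if $s=-1$. For a fixed unit vector $u$, the ratio $u^TYu/u^TXu$ has law $\chi_k^2/k$ in the first case and $(k-p+1)/\chi^2_{k-p+1}$ in the second [21, Section 3.2]. Thus, for $t\le cn$,
$$\Pr\big\{|u^T(Y-X)u|>C\kappa\sqrt{t/n}\big\}\le2e^{-t}.$$
A union bound over a $1/4$-net of size $9^p$ gives the bound $\lambda$. A union bound over the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ gives the bound $\nu$. For suitable constants, both hold with probability at least $1-p^{-2}/2$. ∎

### Proof of Lemma 2

We construct sets $\emptyset=H_0\subseteq\dots\subseteq H_T$ with $|H_t|\le7\cdot240^2rdt$ and the following two properties.

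* **(a)** After $t$ rounds, $\|(S-S_t)_{K\setminus H_t}\|_F\le\delta_t$.
* **(b)** Every call to $\mathrm{Charge}$ in round $t$ puts at least half of its weight on $H_{t+1}$.

Property (a) holds for $t=0$ because $\delta_0\ge B$, and it is preserved when $K$ shrinks. Fix $t<T$ and assume (a). Write $\delta=\delta_t\ge32\eta$ and $F=S-S_t$.

**Step 1.** Let $G=K\setminus H_t$ for the current active set. Since $Z_G=(L+F+R+N)_G$, Weyl's inequalities give
$$\sigma_{2r+1}(Z_G)\le\sigma_{r+1}\big((F+R)_G\big)+\lambda\le\frac{\delta+\rho}{\sqrt r}+\lambda\le\frac{2\delta}{\sqrt r}.$$
Suppose that $\sigma_{6r}(Z)>4\delta/\sqrt r$. Let $V'$ consist of the rows of $V$ indexed by $G$. Restricting the inequality $Z^TZ\succeq\sigma_{6r}(Z)^2VV^T$ to $G\times G$ gives
$$\sigma_{2r+1}(V')\le\sigma_{2r+1}(Z_G)/\sigma_{6r}(Z)\le1/2 .$$
Also $\|V'\|\le1$. The weight on $G$ is therefore $\|V'\|_F^2\le2r+4r/4=3r$, out of a total of $6r$. This proves (b) for Step 1.

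**Step 2.** Now let $G=K\setminus H_t$ at the end of Step 1, and set $E=(L-L_t)_G$. This matrix has rank at most $7r$, and
$$E=\big(Z_G-(L_t)_G\big)-N_G-(F+R)_G .$$
The first term has operator norm at most $4\delta/\sqrt r$. Projecting both sides onto the column space of $E$ gives
$$\|E\|_F\le\sqrt{7r}\,\big(4\delta/\sqrt r+\lambda\big)+\delta+\rho\le12\delta .\tag{3}$$

Let $Q$ project onto the row space of $E$, and define
$$H_{t+1}=H_t\cup\{j\in G:\ Q_{jj}>1/(240^2d)\}.$$
Since $\operatorname{tr}Q\le7r$, this adds at most $7\cdot240^2rd$ columns.

Call a set $\Omega$ of entries *admissible* if it lies in the columns $G\setminus H_{t+1}$ and has at most $4d$ entries per row. Write $M_\Omega$ for the restriction of $M$ to these entries. Every row $e$ of $E$ satisfies $e_j^2\le Q_{jj}\|e\|^2$, so $\|E_\Omega\|_F\le\|E\|_F/120\le\delta/10$. On the columns in $G$, we have $W-S=E+R+N$. Hence, for every admissible $\Omega$,
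$$\|(W-S)_\Omega\|_F\le\delta/10+\rho+2\sqrt{pd}\,\nu\le\delta/10+3\eta\le\delta/5 .\tag{4}$$

**Step 3.** Put $\xi=d\sum_i\tau_i^2$, and suppose that $\xi>\delta^2/25$. The total weight is $4\xi$. The weight outside $H_{t+1}$ comes from the admissible set
$$\Omega=\{(i,j):\ j\in J_i\setminus H_{t+1}\}.$$
Pairs with $S_{ij}\ne0$ contribute at most $\xi$, since each row has at most $d$ of them. Pairs with $S_{ij}=0$ satisfy $\tau_i^2\le(W-S)_{ij}^2$, so by (4) they contribute at most $\delta^2/25<\xi$. This proves (b) for Step 3.

**Step 4.** Take $\Omega$ as above at the end of Step 3, when $\xi\le\delta^2/25$. We bound $S-S_{t+1}$ on the columns $K\setminus H_{t+1}$. On $\Omega$, it equals $S-W$ and has norm at most $\delta/5$.

Its other nonzero entries lie in the support of $S$, so they also form an admissible set. Each of them satisfies $|S_{ij}|\le\tau_i+|(W-S)_{ij}|$. Their total norm is at most $\sqrt\xi+\delta/5\le2\delta/5$. Therefore
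$$\|(S-S_{t+1})_{K\setminus H_{t+1}}\|_F\le\sqrt5\,\delta/5<\delta_{t+1},$$
which completes the induction.

**Counting columns.** The total charge on $H_T$ is at most $|H_T|$. By (b), so is the total charge outside $H_T$. Thus at most $|H_T|$ columns outside $H_T$ are removed. Let $H$ be the union of $H_T$ and the removed columns. Then $|H|\le2|H_T|\le10^6rdT$, so $|H|\le h$.

In the last round, $\delta=32\eta$. By (3) and (a), the error outside $H$ is at most $12\delta+\delta/2+\rho\le416\eta$. ∎

### Proof of Theorem 1

Each clipping interval contains $X_{ij}$. Clipping therefore does not increase any entrywise error, and it makes all of them at most $2\nu$. Let $E^{\rm c}=X^{\rm c}-X$ and $E^{\rm r}=X^{\rm r}-X$ after clipping, and put $a=416\eta$.

By Lemma 2, $E^{\rm c}$ has norm at most $a$ outside a set $H$ of columns. We enlarge $H$ so that $|H|=h$. By Lemma 2 applied to $Y^T$, the matrix $E^{\rm r}$ has norm at most $a$ outside $h$ rows. Consequently, for *every* set $J'$ of at most $h$ columns,
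$$\|E^{\rm r}_{J'}\|_F\le a':=a+2h\nu .$$

Let $M=X^{\rm c}-X^{\rm r}=E^{\rm c}-E^{\rm r}$. Since $J$ indexes the $h$ largest columns of $M$,
$$\|M_{H\setminus J}\|_F\le\|M_{J\setminus H}\|_F\le a+a'.$$
It follows that $\|E^{\rm c}_{H\setminus J}\|_F\le a+2a'$. Splitting the columns into $J$, $H\setminus J$ and the rest gives
$$\|\hat X-X\|_F\le a'+(a+2a')+a=5a+6h\nu .$$
Squaring proves the theorem. ∎

### Proof of Theorem 2

Apply Lemma 1 with $\rho_0=c\varepsilon/\kappa^2$. Since $\eta\ge\rho$, we have $B/\eta\le\kappa^2\sqrt p/(8c\varepsilon)$, and so $T=O(\log(\kappa p/\varepsilon))$. Symmetrizing $\hat X$ does not increase its error. Theorem 1 and the bound $\|X^{-1}\|\le16\kappa$ give
$$\Delta(\hat X,X)^2\le C'\kappa^4\Big(\frac{pr+pd\log p+r^2d^2T^2\log p}{n}+\rho_0^2\Big)$$
for an absolute constant $C'$. Choose $c$ small and then $C$ large, so that the right side is at most $\varepsilon^2/4$. Then $\hat X\succ0$, and $\Delta(\hat\Sigma,\Sigma)=\Delta(\hat X^s,X^s)\le\varepsilon$. ∎

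### Proof of Theorem 3

**Lower bound.** We use two families $\mathcal F$ of matrices. In each, there is a number $u$ such that $\|M\|_F^2=u$ and $\|M-M'\|_F^2\ge u$ for distinct members $M,M'$. We set $a=20\varepsilon/\sqrt u$.

For the first family, let $u=(p-r)r$. The Gilbert–Varshamov bound gives at least $e^{u/8}$ sign matrices of size $(p-r)\times r$ at pairwise Hamming distance at least $u/4$. Take $\Sigma_M=I+UU^T$ with $U=\binom{I_r}{aM}$.

For the second family, let $k=d-1$, $q=\lfloor p/(2k)\rfloor\ge50$ and $u=k^2q$. Consider the matrices formed by a $k\times k$ grid of $q\times q$ permutation matrices. A uniform permutation matrix contains $j$ prescribed ones with probability at most $(q-j)!/q!\le(e/q)^j$. Hence a uniform grid shares at least $u/2$ ones with a fixed grid with probability at most $2^u(e/q)^{u/2}$. Greedy selection gives a family with
$$\log|\mathcal F|\ge(u/2)\log(q/(4e))\ge c\,pd\log(p/d).$$
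Take $\Sigma_M=(I+a\mathcal D(M))^s$, padded by an identity block.

For small $\varepsilon$, all these covariances lie in $\mathcal M_s(r,d,2)$ and have spectrum in $[1/2,3]$. Within each family, the pairwise Frobenius distances lie between $10\varepsilon$ and $C\varepsilon$. An estimate with $\Delta\le\varepsilon$ has Frobenius error at most $3\varepsilon$, so it identifies $M$. The pairwise KL divergences for $n$ samples are $O(n\varepsilon^2)$. Fano's inequality gives $n\varepsilon^2\ge c\log|\mathcal F|$ for each family, which proves the lower bound.

**Upper bound.** Let $v$ be the VC dimension of the sets $\{x:f_1(x)>f_2(x)\}$, where $f_1,f_2$ are densities in the class. The minimum distance estimator returns a member of the class with expected total variation error $O(\sqrt{v/n})$ [10].

These sets have the form $\{x:x^T(\Sigma_2^{-1}-\Sigma_1^{-1})x>t\}$. Each $\Sigma_i^s$ is a $d$-sparse matrix plus $sV_iV_i^T$ for some $V_i\in\mathbb R^{p\times r}$. Fix the two sparsity patterns, for which there are at most $p^{2pd}$ choices. After clearing positive determinants, membership of a point $x$ is decided by the sign of a polynomial of degree $O(p)$ in $\ell=O(p(r+d))$ parameters.

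By Warren's bound [25], $v\ge\ell$ such polynomials have at most $(Cpv/\ell)^\ell$ sign patterns. Hence either $v<\ell$ or $2^v\le p^{2pd}(Cpv/\ell)^\ell$. In both cases $v=O(p(r+d)\log p)$. Markov's inequality and the comparison between $\Delta$ and total variation finish the proof. ∎

### Proof of Theorem 4

Fix $1/2<\omega<\beta'<\beta$. For large $m$, set
$$q=2^{\lceil m^{\beta'}\rceil},\qquad p=2q,\qquad w=\lceil m^\omega\rceil,\qquad \alpha=2e^{-2w^2/m},$$
$$r=2(m+1)^{2w},\qquad d=\lceil2\alpha q\rceil+1,$$
$$a=q^{-7},\qquad \mu=1/\log q,\qquad n=\lfloor\mu^2/(2a^2)\rfloor,\qquad \varepsilon^2=p^2/(n\log^3p).$$
These parameters have the stated orders for any $0<b<(2\omega-1)/\beta'$. Moreover, $\alpha q=q^{1-o(1)}$.

Draw $x_1,\dots,x_q,y_1,\dots,y_q$ uniformly from $\{0,1\}^m$, and let $M_{ij}=(-1)^{\langle x_i,y_j\rangle}$. We are given the $x_i$ and a sign matrix $Z$. In the *planted* case, $Z$ is $M$ with each entry flipped independently with probability $1/4$. In the *null* case, $Z$ is uniform.

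By a hybrid argument over the columns, a $\mathrm{poly}(q)$-time test with constant advantage gives an LPN distinguisher with advantage $\Omega(1/q)$. This would contradict Assumption 1. We build such a test from a supposed estimator.

**Decomposing the parity matrix.** We use polynomial interpolation as in [2]. Write $\iota=\sqrt{-1}$ and $|x|$ for Hamming weight, so that
$$(-1)^{\langle x,y\rangle}=\iota^{|x|+|y|-|x\oplus y|}.$$
Let $g$ be the polynomial of least degree that equals $\iota^{-t}$ at the integers $t$ with $|t-m/2|\le w$. Its degree is at most $2w$. Lagrange's formula gives $|g|\le(2w+1)m^{2w}\le q$ on $[0,m]$.

The Fourier expansion of $z\mapsto g(|z|)$ involves at most $(m+1)^{2w}$ characters $\chi$. Each coefficient has modulus at most $q$, and $\chi(x\oplus y)=\chi(x)\chi(y)$. Separating real and imaginary parts, we obtain
$$\operatorname{Re}\big[\iota^{|x_i|+|y_j|}g(|x_i\oplus y_j|)\big]=(\Phi\Psi^T)_{ij}$$
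for real $q\times r$ matrices $\Phi$ and $\Psi$. The matrix $\Phi$ can be computed from the $x_i$ alone. Since $r\le q$, we can scale the factors so that $\|\Phi\|\le1$ and $\|\Psi\|_F\le q^3$.

Let $S=M-\Phi\Psi^T$. Then $\|S\|_F\le2q^2$, and $S_{ij}=0$ unless $|x_i\oplus y_j|$ falls outside the interpolation window. Given $x_i$, these events are independent over $j$, and each has probability at most $\alpha$ by Hoeffding's inequality. The same holds for columns. By Chernoff's bound, $S$ is $(d-1)$-sparse with probability $1-o(1)$. On this event,
$$\Sigma^*=(I+sa\mathcal D(S))^s+\binom{\Phi}{a\Psi}\binom{\Phi}{a\Psi}^T\in\mathcal M_s(r,d,2).$$

Define
$$\Sigma'=\begin{pmatrix}I+\Phi\Phi^T&aM\\aM^T&I+a^2M^TM\end{pmatrix}.$$
The terms of order $1$ and $a$ in $\Sigma^*$ and $\Sigma'$ agree, and $\|\Sigma^*-\Sigma'\|_F=O(a^2q^6)$. Both matrices have spectrum in $[1/2,3]$. The laws of $n$ samples from the two Gaussians are thus within total variation distance $O(\sqrt n\,a^2q^6)=o(1)$.

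**Converting bits to Gaussians.** Let $\phi_\pm$ be the density of $N(\pm\mu,1)$ conditioned on $[-1/(2\mu),1/(2\mu)]$. The ratio $\phi_+/\phi_-$ lies in $[1/e,e]$. Hence $f_\pm=(3\phi_\pm-\phi_\mp)/2$ are densities. They satisfy
$$\tfrac34f_\pm+\tfrac14f_\mp=\phi_\pm,\qquad \mathrm{TV}(f_+,f_-)=O(\mu).$$
Draw $Y_{ij}$ independently from $f_{Z_{ij}}$. The conditioning removes mass $e^{-\Omega(\log^2q)}$ per entry. In the planted case, $Y$ is therefore within total variation distance $o(1)$ of $\mu M+G$, where $G$ is a standard Gaussian matrix.

**Generating samples.** Let $G_1,G_2\in\mathbb R^{n\times q}$ and $G_3\in\mathbb R^{n\times r}$ be independent standard Gaussian matrices. With probability $1-o(1)$, we have $\|G_1\|^2\le2n\le\mu^2/a^2$; otherwise the test answers "null". Set
$$V=\frac a\mu G_1Y+\Big(I-\frac{a^2}{\mu^2}G_1G_1^T\Big)^{1/2}G_2 .$$
If $Y=\mu M+G$, then given $G_1$, the matrix $V-aG_1M$ is standard Gaussian. In the planted case, the rows of $[\,G_1+G_3\Phi^T,\ V\,]$ are thus within total variation distance $o(1)$ of $n$ samples from $N(0,\Sigma')$. All these operations can be carried out to negligible error in $\mathrm{poly}(q)$ time.

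**The test.** Run the estimator on these rows. Let $\hat M$ be the matrix of signs of the upper right block of $\hat\Sigma$. Answer "planted" if $\hat M$ and $Z$ agree in at least $0.7q^2$ entries.

In the planted case, $\|\hat\Sigma-\Sigma'\|_F\le3\varepsilon+O(a^2q^6)$ with probability at least $2/3-o(1)$. Each entry with $\hat M_{ij}\ne M_{ij}$ contributes at least $a^2$ to the squared error. The number of such entries is therefore $O(\varepsilon^2/a^2+1)=O(q^2/\log q)$. It follows that $\hat M$ agrees with $Z$ on a $3/4-o(1)$ fraction of the entries.

In the null case, condition on $Y$, the $x_i$, and the randomness used after drawing $Y$. This fixes $\hat M$, and the entries of $Z$ remain independent. Moreover,
$$\mathbb E\sum_{i,j}\big|\mathbb E[Z_{ij}\mid Y_{ij}]\big|=q^2\,\mathrm{TV}(f_+,f_-)=o(q^2).$$
By the inequalities of Markov and Hoeffding, the agreement is $1/2+o(1)$ with probability $1-o(1)$. The test has advantage at least $2/3-o(1)$, a contradiction. ∎

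### Proof of Proposition 1

Given a sign matrix $M$, pad it with zeros to size $p\times p$, add standard Gaussian noise, and run the algorithm. Reject if the squared error on the original block is at most $q^2/10$. Every $M=L+S$ as in (1) is rejected with probability at least $2/3$.

Now let $M$ be uniform. Given the noisy matrix and the algorithm's randomness, the entries of $M$ are independent. The algorithm gets the sign of entry $(i,j)$ wrong with conditional probability at least the posterior error $\pi_{ij}$ of the best guess. The $\pi_{ij}$ are independent, with mean $\Pr\{N(0,1)>1\}>0.15$. Two applications of Hoeffding's inequality show that more than $q^2/10$ signs are wrong with probability $1-o(1)$. Each wrong sign contributes at least $1$ to the squared error, so the test accepts. ∎
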